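\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Identification for Gaussian Waveform Channels\\ with Known and Unknown ISI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $M$ of messages that can be identified deterministically in time $T$ over a peak-limited Gaussian waveform channel with inter-symbol interference (ISI). The symbol rate is unrestricted and the error probabilities are at most $1/4$. For every known integrable impulse response of duration at most $T$, one spectral integral bounds $\ln M$ from both sides, up to an absolute factor in power and one delay spread in time. For fixed errors and a known filter with gain of order $(1+|f|)^{-s}$, $s>0$, the order of $\ln M$ is $T^{1+1/(2s)}$. If such a filter has finite duration and is followed by unknown static Gaussian multipath with a smooth, compactly supported delay profile, the order drops to $T^{1+2/(4s+1)}$. For this channel we also find the exact capacity in the scale $n\log n$ when $n$ symbols are sent at a rate that produces on the order of $n^\kappa$ taps, for every $\kappa\in(0,1)$. The results for known channels rest on a dimension-free theorem: on every convex signal set in white Gaussian noise, identification and packing are equivalent up to an absolute factor in the noise level.
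\end{abstract}

\section{Introduction}

A receiver that performs identification \cite{AD89} holds one message of interest and has to decide only whether the sender chose it. With deterministic encoding, $n$ uses of a Gaussian channel support $2^{(n\log n)R}$ messages \cite{SPBD}. The upper bound $R\le1/2$ is due to \cite{VDB}. Layered galaxy codes reach $R=3/8$ \cite{Galaxy}, and Colomer, Deppe, Boche and Winter \cite{CDBW} refined them to reach $1/2$. Huffmann and Boche \cite{HB} obtained the same capacity for Gaussian noise with memory and $p$-norm constraints. Rate--reliability bounds for invertible linear channels are given in \cite{CDBW2}.

Our starting point is the work of Salariseddigh and Deppe \cite{SD} on inter-symbol interference (ISI), which was extended to colored noise in \cite{SDcol}. They observe that the number of taps $K$ of a physical channel impulse response (CIR) grows in proportion to the symbol rate, and they therefore let $K=n^\kappa$. For stable CIRs without spectral nulls and $\kappa<1/2$, they place the capacity between $(1-2\kappa)/4$ and $1+\kappa$. Their observation raises a question that a discrete-time model with fixed noise variance cannot settle. A sender with $T$ seconds can make $n$ as large as it likes, at the price of more taps and less energy per symbol. How many messages does the physical channel support in that time? Moreover, a rapidly growing number of taps cannot be estimated accurately, so it matters whether the CIR is known.

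Without any filter, the white Gaussian waveform channel has infinite identification capacity, while under a bandwidth limit its randomized identification capacity is the Shannon capacity \cite{Burn}. Deterministic identification without channel state information (CSI) was studied for block and fast fading in \cite{Li,VDB}. Spectral estimates for packings of energy-limited waveforms go back to \cite{PR}; see also \cite{LF}. We know of no earlier determination of the deterministic identification codebook size for filtered waveform channels or for unknown multipath. Our contributions, all for error probabilities at most $1/4$, are the following.

\begin{itemize}[leftmargin=0mm]
\item[] \textbf{Identification and Packing:} For every convex set of signals in white Gaussian noise, the largest identification code lies between two packing numbers whose radii differ by an absolute factor. The dimension may be infinite and no limit is taken.
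\item[] \textbf{Finite-Time Bounds:} For a known integrable CIR of duration at most $T$, with frequency response $G$, both of our bounds on the message length are given by the integral $\int\ln^+(u|G(f)|)\,df$. No condition on the spectrum is needed.
\item[] \textbf{Codebook Scale:} For a known filter and fixed errors, the roll-off sets the scale. The message length has order $T\ln T$ for an ideal low-pass filter, $T\ln^3T$ for the gain $e^{-\sqrt{|f|}}$ of diffusion, and $T^{3/2}$ for an RC filter. For power-law roll-off there is no scale in which the capacity is positive and finite.
\item[] \textbf{Unknown ISI:} Let a finite-duration filter of order $s$ be followed by static Gaussian multipath with a smooth, compactly supported delay profile. The order of the message length is $T^{1+1/(2s)}$ with CSI at the receiver and $T^{1+2/(4s+1)}$ without it. For $s=1$ these are $T^{3/2}$ and $T^{7/5}$.
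\item[] \textbf{Memory Scale:} For the same channel we find the capacity in the scale of \cite{SD} for every $\kappa\in(0,1)$. The lack of CSI costs nothing up to $\kappa=1/(2s+2)$, and the capacity reaches zero at $\kappa=2/(4s+3)$.
\end{itemize}

Several ingredients are borrowed. Testing one direction per scale comes from \cite{Galaxy,CDBW}. We obtain the layers by thinning a packing, using ball growing as in metric Ramsey theory \cite{BLMN} and Behrend's selection of a popular sphere \cite{Behrend}. Distant codewords are rejected by a net of tests, as in \cite{LeCam}. The monotonicity of local packing numbers of convex sets is used in \cite{Neykov}, and our volume estimate is a case of an inequality of Ball \cite{Ball}. Without CSI we use a transmitted-reference receiver \cite{Rush}. The penalty for spreading energy over many unknown paths is familiar from transmission \cite{TT}, and the denominator $4s+1$ from nonparametric signal detection \cite{IS}.

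\textbf{Notations:} Logarithms are natural, $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$. The Gaussian tail function is $Q$. The symbol $\|\cdot\|$ is a Hilbert space norm, inner products are linear in the first argument, and $\sB(z,r)$ is a closed ball. A set is $r$-separated if its points are at distance at least $r$ from each other. The packing number $\Pk(\sS,r)$ is the supremum of the sizes of $r$-separated subsets of $\sS$. The balls of radius $r$ around a maximal such subset cover $\sS$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{System Model and Coding Preliminaries}

We describe the two channels first and the codes afterwards.

\subsection{Gaussian Waveform Channel with ISI}

An input is a measurable real waveform $x$ that vanishes outside $[0,T]$ and satisfies $|x(t)|\le A$. Over the channel $\cG_g$ the receiver observes
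\begin{equation}
Y=g*x+Z
\end{equation}
on the whole time axis. Here $Z$ is white Gaussian noise, so that $\ip Zu\sim\mathcal N(0,\sigma^2\|u\|^2)$ for $u\in L^2(\mathbb R)$. The real filter $g$ is known to both terminals, and its frequency response $G(f)=\int g(t)e^{-2\pi\ii ft}dt$ is bounded. We write $\sS_T$ for the convex set of noiseless outputs $g*x$.

The channel $\cG_{g,h}$ adds multipath:
\begin{equation}
Y=h*g*x+Z,\qquad h(\tau)=\sqrt{w(\tau)}\,\xi(\tau).
\end{equation}
Here $\xi$ is unit white Gaussian noise, independent of $Z$. The delay profile $w$ is a $C^\infty$ probability density on $\mathbb R$ that vanishes outside $[0,T_h]$. This is the real-valued form of Rayleigh multipath with uncorrelated scattering. The frequency response $H(f)$ of $h$ has centered Gaussian real and imaginary parts, and $\EE|H(f)|^2=1$. The realization $h$ stays fixed during the transmission. The sender never knows it, and the receiver knows it only where we say ``with CSI.''

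By default the symbol rate is unrestricted. If a symbol duration $T_s$ is prescribed, then $T=nT_s$ and $x$ must be constant on each of the $n$ symbol intervals.

\subsection{Identification Coding}

\begin{definition}[Code]
A $(T,M,e_1,e_2)$-code consists of inputs $x^{(1)},\dots,x^{(M)}$ and decoding regions $\mathsf D_1,\dots,\mathsf D_M$ such that, for all $i\ne j$,
\[
\Pr(Y\notin\mathsf D_i\mid x^{(i)})\le e_1,\qquad \Pr(Y\in\mathsf D_j\mid x^{(i)})\le e_2 .
\]
These are the type I and type II error probabilities. They are taken over $Z$ and, for $\cG_{g,h}$, over $h$. With CSI the regions may depend on $h$. The supremum of the possible $M$ is $M^*$.
\end{definition}

\begin{definition}[Capacity]
The capacity in a scale $L(T)>0$ is $\inf_{e_1,e_2>0}\liminf_{T\to\infty}\ln M^*/L(T)$. The scale of \cite{SD} is $L=n\ln n$.
\end{definition}

Throughout the paper, $e_1,e_2\in(0,1/4]$ and
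\begin{equation}
\rho=\sigma\big(Q^{-1}(e_1)+Q^{-1}(e_2)\big)\ge 4\sigma/3 .
\end{equation}

\section{Identification Capacity of the Waveform Channel}

Two questions guide this section.
\begin{itemize}[leftmargin=0mm]
\item[] \textbf{Role of the Filter:} Which feature of the CIR determines the growth of $M^*$ once the symbol rate is free?
\item[] \textbf{Role of CSI:} How many taps can remain unknown before that growth suffers?
\end{itemize}

\subsection{Main Results}

Each statement says which of the following conditions it uses.
\begin{itemize}[leftmargin=*]
\item \textbf{A1 (Finite Delay Spread):} $g$ is integrable and vanishes outside $[0,T_c]$.
\item \textbf{A2 (Roll-Off of Order $s$):} $|G(f)|\asymp(1+|f|)^{-s}$ on $\mathbb R$, where $s>0$.
\end{itemize}
The truncated RC response $e^{-t}\mathbf 1_{[0,1]}(t)$ satisfies both with $s=1$. Its convolution powers give every integer order.

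\begin{theorem}[Convex Signal Sets]\label{th:convex}
Let $\sS$ be a nonempty convex subset of a real separable Hilbert space. For the channel $Y=v+Z$ with inputs $v\in\sS$,
\begin{equation}
\Pk(\sS,1536\rho)\le M^*\le\Pk(\sS,\rho).
\end{equation}
\end{theorem}

A packing need not itself be an identification code, because one test has to reject all other codewords at once. The lower bound is proved by building a different set that is at least as large. For the next result, define
\begin{equation}
\Phi(u)=\int_{-\infty}^{\infty}\ln^+\!\big(u|G(f)|\big)\,df .
\end{equation}

\begin{theorem}[Known CIR]\label{th:known}
Under \textbf{A1}, for every $T\ge T_c$, the channel $\cG_g$ satisfies
\begin{equation}\label{eq:known}
T\,\Phi\Big(\frac{A\sqrt T}{5000\rho}\Big)\le\ln M^*\le(T+T_c)\,\Phi\Big(\frac{6A\sqrt T}{\rho}\Big).
\end{equation}
\end{theorem}

\begin{corollary}[Codebook Scales]\label{cor}
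Fix $\cG_g$, which need not satisfy \textbf{A1}, and fix $e_1,e_2$. Let $f_0,\alpha>0$ and $T\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $|G|=\mathbf 1_{[-f_0,f_0]}$, then $\ln M^*\sim f_0T\ln T$.
\item If $|G(f)|\asymp\exp(-|f/f_0|^\alpha)$, then
\[
\ln M^*\sim\frac{2\alpha f_0}{\alpha+1}\,T\Big(\frac{\ln T}{2}\Big)^{1+1/\alpha}.
\]
For $\alpha=1/2$ this is $f_0T\ln^3T/12$.
\item Under \textbf{A2}, $\ln M^*\asymp\rho^{-1/s}\,T^{1+1/(2s)}$ for $T\ge T_0(\rho)$, with constants independent of $e_1,e_2$. The capacity is $0$ or $\infty$ in every scale.
\end{enumerate}
\end{corollary}

\begin{theorem}[Unknown CIR]\label{th:blind}
Fix $\cG_{g,h}$ satisfying \textbf{A1}--\textbf{A2}, and fix $e_1,e_2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With unrestricted symbol rate, as $T\to\infty$,
\begin{equation}
\ln M^*\asymp\begin{cases}T^{1+2/(4s+1)}&\text{without CSI},\\ T^{1+1/(2s)}&\text{with CSI}.\end{cases}
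\end{equation}
\item Let $T_s=n^{-\kappa}$ with $\kappa\in(0,1)$, so that the number of taps is $K=\lceil(T_c+T_h)/T_s\rceil\asymp n^\kappa$. Put $\beta=1-(2s+1)\kappa$. Then
\begin{equation}
\frac{\ln M^*}{n\ln n}\to\begin{cases}\big(\min\{\frac\beta2,\beta-\frac\kappa2\}\big)^+&\text{without CSI},\\ \beta^+/2&\text{with CSI}.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are proved in Subsections~\ref{sec:ach} and~\ref{sec:achblind}, and the upper bounds in Subsection~\ref{sec:conv}. Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}. In all proofs we rescale so that $\sigma=1$.
\end{proof}

\begin{remark}
The limit in Theorem~\ref{th:blind}(b) does not depend on the errors, so it is the capacity. Without CSI it has three regimes.
\begin{itemize}[leftmargin=*]
\item \textbf{$\kappa\le1/(2s+2)$:} It equals the capacity with CSI.
\item \textbf{$1/(2s+2)<\kappa<2/(4s+3)$:} It is positive but smaller. Our code works here although the variance of its channel estimates tends to infinity.
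\item \textbf{$\kappa\ge2/(4s+3)$:} It is zero. With CSI the capacity stays positive for all $\kappa<1/(2s+1)$.
\end{itemize}
\end{remark}

\begin{remark}
The upper bounds use only $\|x\|^2\le A^2T$, so the results also hold under an average power constraint. The proof of Theorem~\ref{th:known} also applies in discrete time, with sums in place of time integrals. For real taps and $K\le n+1$ it gives \eqref{eq:known} with $T=n$, $T_c=K-1$ and $\Phi$ integrated over $[-1/2,1/2]$. If the gain is bounded above and away from zero uniformly in $n$, as in \cite{SD}, then $\ln M^*=\frac n2\ln n+O(n)$ for fixed errors and every $\kappa<1$.
\end{remark}

\subsection{Achievability}\label{sec:ach}

The proof has two steps.
\begin{itemize}[leftmargin=*]
\item We enlarge a packing by superposition. We then thin it until, at every scale, nearby points are almost equidistant from a common center.
\item We test one direction per scale, together with a net of directions for distant codewords.
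\end{itemize}
For $d>0$ and integers $k\ge0$, put
\begin{equation}
\delta_k=2^kd,\qquad p_k=(k+1)(k+2),\qquad R_k=4p_k\delta_k .
\end{equation}

\begin{lemma}[Multiscale Thinning]\label{lem:thin}
Let $\sX_0$ be a finite subset of a Hilbert space such that $\Pk(\sX_0\cap\sB(z,2r),r)\le\Lambda$ for all $z\in\sX_0$ and $r\ge4d$. For $0\le k<J$, let $\chi_k$ be a map on $\sB(0,R_k)$ that takes $|\chi_k|<\infty$ values. Then there is a subset $\sX\subseteq\sX_0$ with
\begin{equation}\label{eq:thin}
|\sX|\ge|\sX_0|\,\Lambda^{-J/(J+1)}\prod_{k<J}|\chi_k|^{-1},
\end{equation}
and there are centers $z_k(x)\in\sB(x,R_k)$ for $x\in\sX$ and $k<J$, with the following property. If $x,x'\in\sX$ and $\|x-x'\|\le2\delta_k$, then $z_k(x)$ and $z_k(x')$ are the same point $z$, and $\chi_k(x-z)=\chi_k(x'-z)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

The test directions of $x$ are $u_k=(z_k(x)-x)/R_k$. They satisfy $\|u_k\|\le1$ and, with $z=z_k(x)$,
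\begin{equation}\label{eq:polar}
2R_k\ip{x'-x}{u_k}=\|x'-x\|^2+\|x-z\|^2-\|x'-z\|^2 .
\end{equation}

\textbf{Codebook Construction:} We prove the lower bound of Theorem~\ref{th:convex}. Set $d=192\rho$, and let $v_1,\dots,v_M\in\sS$ be $8d$-separated. It suffices to construct a code with at least $M$ words. Replace $\sS$ by the convex hull of these points, which has finite dimension. The local packing number
\[
\Lambda(r)=\max_{z\in\sS}\Pk\big(\sS\cap\sB(z,2r),r\big)
\]
is then finite. It is nonincreasing in $r$, since a contraction toward $z$ maps $\sS$ into itself. Put
\[
\Lambda=\Lambda(4d),\quad \theta=\sqrt{2\ln(2\Lambda)},\quad D=\max\{8d,\tfrac87(\rho+\theta)\}.
\]
If $D=8d$, take $\sX=\{v_1,\dots,v_M\}$ and $J=0$.

Otherwise, let $J$ be the least integer with $\delta_J\ge D$. Choose $4d$-separated points $y_1,\dots,y_\Lambda\in\sS$ in a ball of radius $8d$, and set
\[
\sX_0=\{\tfrac34v_i+\tfrac14y_j:\ i\le M,\ j\le\Lambda\}\subseteq\sS .
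\]
Two of these points with the same $i$ are at least $d$ apart. Two with different $i$ are at least $6d-4d$ apart. Thus $\sX_0$ is $d$-separated and has $M\Lambda$ points. The codebook $\sX$ is obtained from Lemma~\ref{lem:thin} with $\chi_k(v)=\lfloor2\|v\|^2/\delta_k^2\rfloor$, for which $|\chi_k|\le33p_k^2$.

In both cases, the distance between two codewords is either at least $D$ or lies in $[\delta_k,2\delta_k)$ for some $k<J$.

\textbf{Rate Analysis:} Only the second case needs an argument. There $\rho+\theta=\frac78D>\frac78\delta_{J-1}=84\cdot2^J\rho$. Hence $\theta>83\cdot2^J$ and $\ln\Lambda>3000\cdot4^J$. For $k<J$ we have $p_k\le J(J+1)\le2^{J+1}$, and so $\ln(33p_k^2)\le2^{J+2}$. Therefore
\[
(J+1)\sum_{k<J}\ln|\chi_k|\le8\cdot4^J<\ln\Lambda ,
\]
and \eqref{eq:thin} gives $|\sX|\ge|\sX_0|/\Lambda=M$.

\textbf{Encoding:} Each message is sent as its own point of $\sX$.

\textbf{Decoding:} Fix the target $x\in\sX$ and put $q_1=Q^{-1}(e_1)$. Choose a maximal $D/2$-separated subset of $\{v\in\sS:\|v-x\|=D\}$, and let $\mathsf U$ consist of the corresponding unit vectors $(v-x)/D$. Then $|\mathsf U|\le\Lambda(D/2)\le\Lambda$. The decoder accepts if and only if
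\begin{align}
\ip{Y-x}{u_k}&\le q_1+k+2&&\text{for all }k<J,\label{eq:near}\\
\ip{Y-x}{u}&\le q_1+\theta&&\text{for all }u\in\mathsf U.\label{eq:far}
\end{align}

\textbf{Type I:} For $q,a\ge0$ we have $Q(q+a)\le Q(q)e^{-a^2/2}$. If $x$ is sent, the probability of rejection is therefore at most
\[
e_1\Big(\sum_{k\ge0}e^{-(k+2)^2/2}+\Lambda e^{-\theta^2/2}\Big)\le e_1(0.15+0.5)<e_1 .
\]

\textbf{Type II:} Let $x'\ne x$ be sent. It suffices to find one statistic in \eqref{eq:near} or \eqref{eq:far} whose mean exceeds its threshold by at least $Q^{-1}(e_2)=\rho-q_1$, since each has variance at most one.

Suppose that $\delta_k\le\|x'-x\|<2\delta_k$ with $k<J$. By Lemma~\ref{lem:thin}, the squared distances of $x$ and $x'$ from $z_k(x)$ differ by at most $\delta_k^2/2$. So \eqref{eq:polar} gives
\[
\ip{x'-x}{u_k}\ge\frac{\delta_k^2}{4R_k}=\frac{12\cdot2^k\rho}{p_k}\ge\frac{3k+10}{4}\rho\ge\rho+k+2 .
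\]
Here we used $\rho\ge4/3$ and $48\cdot2^k\ge p_k(3k+10)$. The latter holds for $k=0,1,2$, and from $k=2$ on its right side less than doubles at each step.

Suppose instead that $\|x'-x\|\ge D$. By convexity, the point of the segment $[x,x']$ at distance $D$ from $x$ lies in $\sS$. Hence the unit vector along $x'-x$ is within $1/2$ of some $u\in\mathsf U$, and
\[
\ip{x'-x}{u}\ge\tfrac78D\ge\rho+\theta .
\]
This proves the lower bound of Theorem~\ref{th:convex}. The lower bound of Theorem~\ref{th:known} follows by applying the next lemma with $r=1536\rho$.

\begin{lemma}[Packing of Peak-Limited Outputs]\label{lem:pack}
Under \textbf{A1}, for $T\ge T_c$ and $r>0$,
\[
\ln\Pk(\sS_T,r)\ge T\,\Phi\big(A\sqrt T/(3r)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

\subsection{Achievability for Unknown ISI}\label{sec:achblind}

Fix $\epsilon\in(0,1/2)$ and $a,c_1>0$. We signal at the symbol rate $W=c_1T^a$, and we put $n=\lfloor WT\rfloor$ and $\cE=TW^{-2s}$. We show that, for large $T$,
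\begin{equation}\label{eq:blindlb}
\ln M^*\ge(1-2\epsilon)\,\frac n2\,\ln^+\frac{c\,\cE^2}{\cE+W},
\end{equation}
and that with CSI the last fraction can be replaced by $c\,\cE$. The constants $c,C$ in this subsection depend only on the channel, the errors and $\epsilon$.

These bounds imply the lower bounds of Theorem~\ref{th:blind}. For (a) without CSI take $a=2/(4s+1)$, so that $\cE^2/(\cE+W)\to c_1^{-4s-1}$. With CSI take $a=1/(2s)$, so that $\cE=c_1^{-2s}$. In both cases a small $c_1$ gives $\ln M^*\ge cn$. For (b) take $W=n^\kappa$, so that $\cE=n^\beta$, and let $\epsilon\to0$.

\textbf{Signal Format:} Let $K=\lceil(T_c+T_h)W\rceil$, $F=\lceil K/\epsilon\rceil$ and $\ell=2F+1$. A block consists of $\ell$ symbols $b_0,\dots,b_{\ell-1}\in[-A,A]$, preceded by a cyclic prefix of $K$ symbols. There is room for $N_0=\lfloor n/(\ell+K)\rfloor$ blocks. We use $4\lfloor\epsilon N_0/4\rfloor$ of them for pilots and the other $N$ for data. For large $T$,
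\[
F\asymp W,\qquad N\asymp T,\qquad 2FN\ge(1-2\epsilon)n .
\]

The receiver discards each prefix. On the rest of the block it computes the orthonormal Fourier coefficients at the frequencies $f_m=mW/\ell<W/2$, $1\le m\le F$. With $H_m=H(f_m)$ and $\hat b_m=\ell^{-1/2}\sum_tb_te^{-2\pi\ii mt/\ell}$, the $m$-th coefficient is
\[
H_m\hat b_m\cdot W^{-1/2}G(f_m)\,e^{-\pi\ii m/\ell}\,\frac{\sin(\pi m/\ell)}{\pi m/\ell}
\]
plus independent complex Gaussian noise of variance one. The factor after $H_m\hat b_m$ is known and has modulus at least $cW^{-s-1/2}$. The receiver divides by it.

Let $x_m\in\mathbb C^N$ list the values $\hat b_m/(A\sqrt N)$ over the data blocks. We obtain
\begin{equation}
Y_m=H_mx_m+Z_m,\qquad1\le m\le F,
\end{equation}
where the noise entries are independent and have variance at most $\nu=CW/\cE$.

The pilot blocks come in pairs, $b_t=A\cos(2\pi t^2/\ell)$ and $b'_t=A\sin(2\pi t^2/\ell)$. Since $\ell$ is odd, the quadratic Gauss sum gives $|\hat b_m+\ii\hat b'_m|=A$ for every $m$. Each pair thus yields an unbiased estimate of every $H_m$. Averaging over each half of the pairs gives two estimates $\hat H_m$ and $\hat H'_m$. After enlarging $C$, their variances are at most $\nu$. Given $h$, all the $\hat H_m$, $\hat H'_m$ and $Y_m$ are independent.

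\textbf{Codebook Construction:} Let $\sS\subset\mathbb C^{FN}=\mathbb R^{2FN}$ be the set of vectors $x=(x_m)_m$ that arise from admissible data symbols and satisfy $\max_m\|x_m\|\le1$. Put
\[
e_0=\min\{e_1,e_2\},\quad\eta=(e_0/16)^2,\quad t_k=\frac{\eta\delta_k}{64p_k}.
\]
Since $\sum_kp_k^24^{-k}<\infty$, we can choose $d^2=C\nu(1+\nu)$ so that
\begin{equation}\label{eq:cheb}
\sum_{k\ge0}6\nu(1+\nu)/t_k^2\le e_0/2 .
\end{equation}
Let $\sX_0$ be a maximal $d$-separated subset of $\sS$. Let $J\ge1$ be the least integer with $\delta_J>2\sqrt F$. Then $J=O(\ln T)$, and any two points of $\sX_0$ have their distance in $[\delta_k,2\delta_k)$ for some $k<J$. The codebook $\sX$ is obtained from Lemma~\ref{lem:thin} with the volume bound $\Lambda=5^{2FN}$ and the labels
\[
\chi_k(v)=\Big(\big\lfloor F\|v_m\|^2/(\eta\delta_k)^2\big\rfloor\Big)_{m=1}^F .
\]
Nearby codewords are thus almost equidistant from their center on every subcarrier separately. This property survives the unknown gains.

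\textbf{Rate Analysis:} Draw the data symbols independently and uniformly from $[-A,A]$. Then $\|x_m\|^2$ is an average of $N$ independent variables with mean $1/3$, and these have uniformly exponential tails by Hoeffding's inequality. Bernstein's inequality gives $\Pr(x\notin\sS)\le Fe^{-cN}\le1/2$ for large $T$.

Within one block, the real and imaginary parts of $(\sqrt2\,\hat b_m)_{m=1}^F$ are orthonormal coordinates on the hyperplane orthogonal to $(1,\dots,1)$. Chords of the cube have length at most $2A\sqrt\ell$, so the density of these coordinates is at most $\sqrt\ell\,(2A)^{-2F}\le A^{-2F}$. Hence $x$ has density at most $(2N)^{FN}$, and a ball of radius $d$ has probability at most $(2\pi ed^2/F)^{FN}$. It follows that
\[
|\sX_0|\ge\tfrac12\big(F/(2\pi ed^2)\big)^{FN}.
\]
Each entry of $\chi_k$ is at most $16Fp_k^2/\eta^2$, so $\sum_{k<J}\ln|\chi_k|=O(F\ln^2T)=o(FN)$. By \eqref{eq:thin}, $|\sX|\ge(cF/d^2)^{FN}$. Since $F/d^2\asymp\cE^2/(\cE+W)$, this is the size required in \eqref{eq:blindlb}.

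\textbf{Encoding:} The sender transmits the pilots and a fixed choice of data symbols that produces the codeword.

\textbf{Decoding:} For the target $x$ and $k<J$, let $u_{k,m}\in\mathbb C^N$ be the components of $u_k$. Define
\[
\alpha_{k,m}=\ip{Y_m-\hat H'_mx_m}{u_{k,m}},\quad V_k=\mathrm{Re}\sum_m\overline{\hat H_m}\,\alpha_{k,m}.
\]
The decoder accepts if and only if $V_k\le t_k$ for all $k<J$.

Suppose that $x'\in\sX$ is sent. Given $h$, the mean of $V_k$ is
\[
\mu_k=\sum_m|H_m|^2\,\mathrm{Re}\ip{x'_m-x_m}{u_{k,m}} .
\]
Since $\|x_m\|,\|x'_m\|\le1$, the variable $\alpha_{k,m}$ has conditional variance at most $2\nu\|u_{k,m}\|^2$, and its conditional mean has modulus at most $2|H_m|\|u_{k,m}\|$. By independence, the conditional variance of $V_k$ is at most
\[
\sum_m\big(2\nu(|H_m|^2+\nu)+4\nu|H_m|^2\big)\|u_{k,m}\|^2 .
\]
Averaging over $h$ gives
\begin{equation}\label{eq:var}
\EE(V_k-\mu_k)^2\le6\nu(1+\nu).
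\end{equation}

\textbf{Type I:} If $x'=x$, then every $\mu_k$ is zero. Chebyshev's inequality, \eqref{eq:cheb} and \eqref{eq:var} bound the probability of rejection by $e_0/2$.

\textbf{Type II:} Let $\delta_k\le\|x'-x\|<2\delta_k$. Applying \eqref{eq:polar} on each subcarrier and using the equality of the labels, we get
\[
2R_k\mu_k\ge\sum_m|H_m|^2\|x'_m-x_m\|^2-\frac{\eta^2\delta_k^2}{F}\sum_m|H_m|^2 .
\]
The real or the imaginary part of $H_m$ has variance at least $1/2$, so $\Pr(|H_m|^2\le\eta)\le2\sqrt\eta$. By Markov's inequality, the subcarriers with $|H_m|^2\le\eta$ carry at most half of $\|x'-x\|^2$, except with probability $4\sqrt\eta$. Likewise, $F^{-1}\sum_m|H_m|^2\le1/(4\eta)$ except with probability $4\eta$. Neither step needs the $H_m$ to be independent.

Outside an event of probability at most $8\sqrt\eta=e_0/2$, we therefore have $2R_k\mu_k\ge\eta\delta_k^2/4$, which means $\mu_k\ge2t_k$. Acceptance then forces $|V_k-\mu_k|\ge t_k$, and this has probability at most $e_0/2$. This proves \eqref{eq:blindlb}.

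With CSI, use $\hat H_m=\hat H'_m=H_m$. The right side of \eqref{eq:var} becomes $\nu$, so $d^2=C\nu$ suffices. Then $F/d^2\asymp\cE$, and the rest of the argument is unchanged.

\subsection{Upper Bound (Converse Proof)}\label{sec:conv}

Each converse shows that the codewords are separated in a suitable norm and then counts separated points in an ellipsoid.

\begin{lemma}[Packing of Ellipsoids]\label{lem:ell}
Let $\mathsf E$ be the image of the unit ball under a compact operator between real Hilbert spaces, with singular values (semi-axes) $a_1\ge a_2\ge\cdots$. Then $\ln\Pk(\mathsf E,r)\le\sum_j\ln^+(6a_j/r)$.
\end{lemma}
\begin{proof}
Project onto the axes with $a_j>r/3$, and let $\mathsf E'$ be the image of $\mathsf E$. The discarded component of any point has norm at most $r/3$. The projections of $r$-separated points are therefore at least $\sqrt5\,r/3>2r/3$ apart. The balls of radius $r/3$ around them are disjoint and lie in $2\mathsf E'$. Comparing volumes gives the claim.
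\end{proof}

We also use that restricting an operator to a subspace does not increase any of its singular values.

\textbf{Known CIR:} Consider two signals at distance $\Delta$. By the Neyman--Pearson lemma, a test with type I error at most $e_1$ has type II error at least $Q(\Delta-Q^{-1}(e_1))$. The signals of a code are thus $\rho$-separated, which completes the proof of Theorem~\ref{th:convex}.

Under \textbf{A1}, both $x$ and $g*x$ are supported in $[0,\bar T]$, where $\bar T=T+T_c$. For $\vartheta\in[0,1)$, the functions $\bar T^{-1/2}e^{2\pi\ii(j+\vartheta)t/\bar T}$, $j\in\mathbb Z$, form an orthonormal basis on this interval. The filter multiplies the $j$-th coefficient of $x$ by $G((j+\vartheta)/\bar T)$. Complexification preserves singular values, so those of $x\mapsto g*x$ on $L^2[0,T]$ are dominated by the ordered moduli of these numbers, which tend to zero. Since $\|x\|\le A\sqrt T$, Lemma~\ref{lem:ell} gives
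\[
\ln\Pk(\sS_T,r)\le\sum_{j\in\mathbb Z}\ln^+\Big(\frac{6A\sqrt T}{r}\Big|G\Big(\frac{j+\vartheta}{\bar T}\Big)\Big|\Big).
\]
Integrating over $\vartheta$ yields
\begin{equation}\label{eq:packub}
\ln\Pk(\sS_T,r)\le(T+T_c)\,\Phi(6A\sqrt T/r).
\end{equation}
With $r=\rho$, this completes the proof of Theorem~\ref{th:known}.

\textbf{Unknown CIR:} We use the following conventions.
\begin{itemize}[leftmargin=*]
\item $\bar T=T+T_c+T_h$ and $f_j=j/\bar T$ for $j\in\mathbb Z$.
\item $x_j$ are the orthonormal Fourier coefficients of the waveform $x$ on $[0,\bar T]$, and $v_j=G(f_j)x_j$ are those of $v=g*x$.
\item $\gamma_j(x)=\sum_l|v_l|^2|\hat w(f_j-f_l)|^2$, where $\hat w$ is the Fourier transform of $w$. This is the energy received near $f_j$.
\item Band $m\ge0$ is the set $\{j:m\le|f_j|<m+1\}$. For large $T$ it has at most $3T$ elements. We put $\cE_m=T(1+m)^{-2s}$.
\end{itemize}
The next lemma says that a difference between two codewords is discounted wherever too little energy arrives to learn the channel.

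\begin{lemma}[Separation without CSI]\label{lem:sep}
Any two codewords $x,x'$ of a code for $\cG_{g,h}$ satisfy
\begin{equation}\label{eq:sep}
\sum_j\min\big\{1,\max\{\gamma_j(x),\gamma_j(x')\}\big\}\,|v_j-v'_j|^2\ge\tfrac12 .
\end{equation}
With CSI, the same holds with the minimum replaced by $1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

The weights in \eqref{eq:sep} depend on the codewords, which may concentrate their energy in a few bands. We handle this by sorting the codewords into types.

By \textbf{A2}, $|G(f_l)|\le C(1+|f_j-f_l|)^s|G(f_j)|$. Since $w$ is smooth, $|\hat w(f)|\le C(1+|f|)^{-s-1}$. For $j$ in band $m$ we therefore have $\gamma_j(x)\le C\cE_m\lambda_m(x)$, where
\[
\lambda_m(x)=\frac1T\sum_l\frac{|x_l|^2}{(1+|m-|f_l||)^2},\qquad\sum_m\lambda_m(x)\le C .
\]
Fix $W\ge1$ and put $m^*=\lceil T^{1/s}\rceil$. The \emph{type} of $x$ is the vector with entries $k_m=\lfloor W\lambda_m(x)\rfloor$, $m<m^*$. Since $\sum_mk_m\le CW$, there are at most $(m^*+1)^{CW}=e^{O(W\ln T)}$ types.

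Keep only the codewords of the most frequent type. Define
\[
\omega_m=\cE_m\min\{1,\cE_m(1+k_m)/W\}\quad\text{for }m<m^*,
\]
and $\omega_m=\cE_m\le1/T$ for $m\ge m^*$. Consider the Fourier multiplier that equals $\sqrt{\omega_m/T}$ on band $m$. By \eqref{eq:sep}, it maps the retained codewords to $c$-separated points. These points lie in an ellipsoid that has one semi-axis $A\sqrt{\omega_m}$ for each index in band $m$. For large $T$ the bands $m\ge m^*$ contribute nothing in Lemma~\ref{lem:ell}, so
\begin{equation}\label{eq:blindub}
\ln M^*\le O(W\ln T)+\frac{3T}2\sum_{m<m^*}\ln^+(C\omega_m).
\end{equation}

\emph{Part (a).} Take $W=T^{2/(4s+1)}$. Then $\omega_m\le(1+k_m)(W/(1+m))^{4s}$, and the sum in \eqref{eq:blindub} is at most
\[
\sum_{m<m^*}k_m+\sum_{m\ge0}\ln^+\Big(C\Big(\frac W{1+m}\Big)^{4s}\Big)=O(W).
\]
Hence $\ln M^*=O(TW)$, as claimed.

\emph{Part (b).} Take $W=n^\kappa$, so that $n=TW$. The inputs lie in a subspace of dimension $n$, so only the $n$ largest semi-axes enter Lemma~\ref{lem:ell}. Fix $\epsilon\in(0,1)$. For large $n$, at most $C\epsilon W$ bands have $m<\epsilon W$ or $k_m>1/\epsilon$. They contain at most $C\epsilon n$ semi-axes, and each of these contributes at most $\ln n$. In every other band with $m<m^*$ we have $\cE_m\le\epsilon^{-2s}n^\beta$, and so $\omega_m\le C_\epsilon\min\{n^\beta,n^{2\beta-\kappa}\}$. Therefore
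\begin{align*}
\ln M^*\le{}&\frac n2\ln^+\big(C_\epsilon\min\{n^\beta,n^{2\beta-\kappa}\}\big)\\
&+C\epsilon\,n\ln n+O(n^\kappa\ln n),
\end{align*}
where $C$ does not depend on $\epsilon$. Divide by $n\ln n$, let $n\to\infty$, and then let $\epsilon\to0$.

With CSI no types are needed, and the same arguments apply with $\omega_m=\cE_m$. In (a), $\sum_m\ln^+(C\cE_m)=O(T^{1/(2s)})$. In (b), the minimum is replaced by $n^\beta$. This completes the proof of Theorem~\ref{th:blind}.

\section{Conclusions and Outlook}

When the symbol rate is free, the size of an identification codebook for a known filter is governed by the frequencies at which the gain exceeds about $\rho/(A\sqrt T)$. A strict band limit gives the familiar linearithmic scale, and slower roll-offs give larger scales. With power-law roll-off and unknown Gaussian multipath, the energy $\cE$ received at the signaling frequency is in effect replaced by $\cE^2/(\cE+K)$. In this model the number of taps thus enters the capacity through the cost of not knowing them.

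Several questions remain open. The absolute constants in Theorems~\ref{th:convex} and~\ref{th:known} are large and have not been optimized. For power-law roll-off we have found the order of $\ln M^*$ but not its leading constant. The codes are not explicit. Finally, our converse without CSI uses static Gaussian multipath with a smooth profile, and sparse or time-varying multipath may lead to other exponents.

\appendices

\section{Proof of Lemma~\ref{lem:thin}; Multiscale Thinning}\label{app:thin}

We construct sets $\sX_0\supseteq\sX_1\supseteq\dots\supseteq\sX_J=\sX$. Given $\sX_k$, put $t=2\delta_k$ and $r=p_kt$. Then $r\ge4d$ and $2r=R_k$.

Start with the pool $\mathsf Y=\sX_k$, and choose $z\in\mathsf Y$ to maximize $|\mathsf Y\cap\sB(z,r)|$. By hypothesis, $\mathsf Y\cap\sB(z,2r)$ is covered by at most $\Lambda$ balls of radius $r$ with centers in $\mathsf Y$. Hence
\[
|\mathsf Y\cap\sB(z,2r)|\le\Lambda\,|\mathsf Y\cap\sB(z,r)| .
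\]
The radius grows from $r$ to $2r$ in $p_k$ steps of length $t$. So some $r'\in\{r,r+t,\dots,2r-t\}$ satisfies
\[
|\mathsf Y\cap\sB(z,r'+t)|\le\Lambda^{1/p_k}\,|\mathsf Y\cap\sB(z,r')| .
\]
Among the points $x\in\mathsf Y\cap\sB(z,r')$, select those with the most frequent value of $\chi_k(x-z)$. Put them into $\sX_{k+1}$ and set $z_k(x)=z$ for them. Remove all of $\sB(z,r'+t)$ from the pool, and repeat until the pool is empty.

Each round selects at least a fraction $\Lambda^{-1/p_k}|\chi_k|^{-1}$ of the points that it removes. Since $\sum_{k<J}1/p_k=J/(J+1)$, this gives \eqref{eq:thin}. Points selected in different rounds are more than $t$ apart. Two points of $\sX_{k+1}$ within distance $t=2\delta_k$ therefore have the same center and the same label. This remains true in the subset $\sX$. \qed

\section{Proof of Lemma~\ref{lem:pack}; Packing of Peak-Limited Outputs}\label{app:pack}

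Let $P=\Pk(\sS_T,r)$, which is finite by \eqref{eq:packub}. Then $P$ balls of radius $r$ with centers in $\sS_T$ cover $\sS_T$. For an integer $q\ge2$, let $\sS^\circ$ be the set of circular convolutions $g*x$ with $|x|\le A$ on a circle of length $qT$.

Cut such an $x$ into $q$ pieces of length $T$, and approximate the output of each piece by a translate of one of the $P$ centers. The $q$ errors have norm at most $r$ and are supported on arcs of length $T+T_c\le2T$. Almost every point of the circle lies in at most two of these arcs. Hence $\sS^\circ$ is covered by $P^q$ balls of radius $\sqrt{2q}\,r$.

Put $u=A\sqrt T/(3r)$ and $\mathsf F=\{j\ge1:u|G(j/(qT))|>1\}$. This set is finite. Suppose that it is nonempty, since otherwise \eqref{eq:riemann} below is trivial. Let $k=2|\mathsf F|$, and let $\phi(t)\in\mathbb R^k$ list the orthonormal sines and cosines of the frequencies $j/(qT)$, $j\in\mathsf F$. Then $\|\phi(t)\|^2=k/(qT)$ for all $t$.

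Write $\Delta(t_1,\dots,t_k)=\det(\phi(t_1),\dots,\phi(t_k))$. The volume formula for zonoids \cite[Sec.~5.3]{Schneider} states that
\[
\mathrm{Vol}\Big\{\int x(t)\phi(t)\,dt:|x|\le A\Big\}=\frac{(2A)^k}{k!}\int_{[0,qT]^k}|\Delta| .
\]
Orthonormality and the Cauchy--Binet formula give $\int\Delta^2=k!$. Hadamard's inequality gives $|\Delta|\le(k/(qT))^{k/2}$. The volume is therefore at least $(4A^2qT/k)^{k/2}$.

On the plane of each frequency, the filter acts as a rotation times $|G(j/(qT))|$. Project $\sS^\circ$ and its cover onto these planes and compare volumes:
\[
P^q\Big(\frac{4\pi eqr^2}{k}\Big)^{k/2}\ge\Big(\frac{4A^2qT}{k}\Big)^{k/2}\prod_{j\in\mathsf F}\Big|G\Big(\frac j{qT}\Big)\Big|^2 .
\]
Since $\pi e<9$, it follows that
\begin{equation}\label{eq:riemann}
\ln P\ge\frac2q\sum_{j\ge1}\ln^+\Big(u\Big|G\Big(\frac j{qT}\Big)\Big|\Big).
\end{equation}
The function $\ln^+(u|G|)$ is even, continuous and compactly supported. As $q\to\infty$, the right side of \eqref{eq:riemann} therefore tends to $T\Phi(u)$. \qed

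\section{Proof of Lemma~\ref{lem:sep}; Separation without CSI}\label{app:sep}

The output laws of two codewords have total variation distance at least $1-e_1-e_2\ge1/2$. With CSI this distance is at most $\frac12\EE\|h*(v-v')\|\le\frac12\|v-v'\|$, which proves the last assertion.

Without CSI, define $\bC_v:L^2[0,T_h]\to L^2[0,\bar T]$ by $\bC_v\phi=v*(\sqrt w\,\phi)$. Then $Y=\bC_v\xi+Z$ on $[0,\bar T]$, and the rest of $Y$ is independent noise. The functions $\psi_j(\tau)=\sqrt{w(\tau)}\,e^{2\pi\ii f_j\tau}$ have norm one, and the $j$-th Fourier coefficient of $\bC_v\phi$ is $v_j\ip\phi{\psi_j}$. After complexification we thus have
\begin{equation}\label{eq:gram}
\bC_v^*\bC_v=\sum_j|v_j|^2\psi_j\psi_j^*,\qquad\|\bC_v\psi_j\|^2=\gamma_j(x).
\end{equation}

Let $\Pi$ be a real orthogonal projection of finite rank. For $t\in[0,1]$ put $\bC=\Pi\bC_{(1-t)v+tv'}$ and $\bD=\Pi\bC_{v'-v}$. For the input $(1-t)x+tx'$, the vector $\Pi Y$ is centered Gaussian with covariance $\Sigma=I+\bC\bC^*$. Its Fisher information with respect to $t$ is
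\begin{align*}
\mathcal I(t)&=\tfrac12\big\|\Sigma^{-1/2}(\bC\bD^*+\bD\bC^*)\Sigma^{-1/2}\big\|_{\rm HS}^2\\
&\le2\big\|\Sigma^{-1/2}\bC\bD^*\big\|_{\rm HS}^2=2\,\mathrm{tr}(\Theta\,\bD^*\bD).
\end{align*}
Here $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm, $\Theta=\bC^*\Sigma^{-1}\bC$, and the inequality uses $\Sigma\succeq I$.

We have $0\preceq\Theta\preceq I$ and $\Theta\preceq\bC^*\bC$. By \eqref{eq:gram} and the convexity of $\gamma_j$,
\[
\ip{\Theta\psi_j}{\psi_j}\le\min\big\{1,\max\{\gamma_j(x),\gamma_j(x')\}\big\}.
\]
Also $\bD^*\bD\preceq\sum_j|v_j-v'_j|^2\psi_j\psi_j^*$. Hence $\mathcal I(t)\le2\Omega$, where $\Omega$ is the left side of \eqref{eq:sep}.

The score has mean zero. The derivative in $t$ of the probability of an event $\mathsf D$ is therefore the expectation of $(\mathbf 1_{\mathsf D}-\frac12)$ times the score, which has modulus at most $\frac12\sqrt{\mathcal I(t)}$. So the two laws of $\Pi Y$ have total variation distance at most $\sqrt{\Omega/2}$. Events that depend on finitely many coordinates form an algebra that generates all events, so the same bound holds for $Y$. Thus $\sqrt{\Omega/2}\ge1/2$, which is \eqref{eq:sep}. \qed

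\section{Proof of Corollary~\ref{cor}; Filters of Infinite Duration}\label{app:cor}

By Theorem~\ref{th:convex}, it suffices to estimate $\Pk(\sS_T,r)$ for fixed $r$.

Suppose first that $\int(1+|t|)|g(t)|\,dt<\infty$. Truncating $g$ to $|t|\le T^{3/4}$ gives a response $G_T$ with $\sup_f|G-G_T|=O(T^{-3/4})$. Every output moves by $O(T^{-1/4})$, which is less than $r/4$ for large $T$. Moreover, whenever $u\sup_f|G-G_T|\le1/2$, we have
\[
\ln^+(u|G|/2)\le\ln^+(u|G_T|)\le\ln^+(2u|G|).
\]
After a time shift, the truncated filter satisfies \textbf{A1}. Apply Lemma~\ref{lem:pack} to it with radius $2r$, and \eqref{eq:packub} with radius $r/2$. For large $T$ this gives
\begin{equation}\label{eq:trunc}
\Phi\Big(\frac{A\sqrt T}{12r}\Big)\le\frac{\ln\Pk(\sS_T,r)}{T}\le(1+o(1))\,\Phi\Big(\frac{24A\sqrt T}{r}\Big).
\end{equation}

By Plancherel's theorem, $\Pk(\sS_T,r)$ depends only on $|G|$ and is monotone in it. We may therefore bound $|G|$ above and below by even responses to which \eqref{eq:trunc} applies.

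For (i), use smooth bump functions that are positive exactly on $(-f_1,f_1)$, with $f_1$ arbitrarily close to $f_0$. They have $\Phi(u)\sim2f_1\ln u$.

For (ii), use constant multiples of $\exp(-|f/f_0|^\alpha)$, smoothed near $f=0$. These are Schwartz functions with $\Phi(u)\sim\frac{2\alpha f_0}{\alpha+1}(\ln u)^{1+1/\alpha}$.

For (iii), use constant multiples of $(1+f^2)^{-s/2}$. Their inverse transforms are Bessel kernels, which are integrable and decay exponentially. They have $\Phi(u)\asymp u^{1/s}$ for large $u$.

Substituting into \eqref{eq:trunc} proves the three estimates. Finally, in case (iii) let $L$ be any scale. If $\liminf T^{1+1/(2s)}/L(T)=\infty$, the capacity is infinite. Otherwise it is zero, because $\rho\to\infty$ as $e_1,e_2\to0$. \qed

\begin{thebibliography}{99}
\bibitem{AD89} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.
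\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over fading channels,'' arXiv:2010.10010, 2020.
\bibitem{VDB} I. Vorobyev, C. Deppe, and H. Boche, ``Deterministic identification codes for fading channels,'' arXiv:2404.02723, 2024.
\bibitem{Galaxy} H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' 2025.
\bibitem{CDBW} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
\bibitem{HB} J. E. W. Huffmann and H. Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{CDBW2} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182, 2026.
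\bibitem{SD} M. J. Salariseddigh and C. Deppe, ``Identification for ISI Gaussian channels,'' arXiv:2603.14246, 2026.
\bibitem{SDcol} M. J. Salariseddigh and C. Deppe, ``Identification for colored Gaussian channels,'' arXiv:2604.04674, 2026.
\bibitem{Burn} M. V. Burnashev, ``On identification capacity of infinite alphabets or continuous-time channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, pp.~2407--2414, 2000.
\bibitem{Li} Y. Li, X. Wang, H. Zhang, J. Wang, W. Tong, G. Yan, and Z. Ma, ``Deterministic identification over channels without CSI,'' arXiv:2205.06523, 2022.
\bibitem{PR} R. T. Prosser and W. L. Root, ``The $\epsilon$-entropy and $\epsilon$-capacity of certain time-invariant channels,'' \emph{J. Math. Anal. Appl.}, vol.~21, 1968.
\bibitem{LF} T. J. Lim and M. Franceschetti, ``Information without rolling dice,'' arXiv:1504.04654, 2015.
\bibitem{BLMN} Y. Bartal, N. Linial, M. Mendel, and A. Naor, ``On metric Ramsey-type phenomena,'' \emph{Ann. of Math.}, vol.~162, pp.~643--709, 2005.
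\bibitem{Behrend} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.
\bibitem{LeCam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, pp.~38--53, 1973.
\bibitem{Neykov} M. Neykov, ``On the minimax rate of the Gaussian sequence model under bounded convex constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~2, 2023.
\bibitem{Ball} K. Ball, ``Shadows of convex bodies,'' \emph{Trans. Amer. Math. Soc.}, vol.~327, pp.~891--901, 1991.
\bibitem{Rush} C. K. Rushforth, ``Transmitted-reference techniques for random or unknown channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~1, pp.~39--42, 1964.
\bibitem{TT} I. E. Telatar and D. N. C. Tse, ``Capacity and mutual information of wideband multipath fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1384--1400, 2000.
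\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.
\end{thebibliography}

\end{document}
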